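# Underestimating Travel Times on Airway Networks Using Critical Wind

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the arc-wise lower bounds that guide A\* in time-dependent flight planning, in the model where wind speed and wind direction are interpolated linearly between forecasts. Such a bound amounts to an overestimate of the best ground speed on an arc. The super-optimal wind of Blanco et al. gives an error that is linear in the discretization step, provided that the aircraft is at least twice as fast as the wind.

We replace this linear bound by a doubly exponential one. If the airspeed exceeds the largest wind speed $r^*$, then four bisection steps and $m$ Newton steps per forecast interval overestimate the best ground speed by at most $4^{-2^m}r^*$. The minimal travel time is underestimated with relative error at most $4^{-2^m}$. In exact real arithmetic with unit-cost elementary functions, relative accuracy $\varepsilon$ therefore costs $O(\log\log(1/\varepsilon))$ operations per forecast interval, with an absolute constant.

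We also treat the case in which the airspeed is unknown during preprocessing. If the wind direction changes by at most a full turn between forecasts, then $K$ artificial wind vectors per arc give an error of at most $9r^*/K^2$ for all airspeeds above $r^*$ simultaneously. This order is optimal, and the error of super-optimal wind is no better than linear, whenever the best entry time is unique and interior to a forecast interval with non-constant wind speed.

**Keywords and phrases** flight planning, A\*, time-dependent shortest paths, preprocessing, error bounds, Newton's method

## 1 Introduction

We consider the preprocessing phase of the *Horizontal Flight Planning Problem* (HFPP), in which a fastest route through an airway network is sought at fixed altitude and airspeed. Because of the wind, the travel time on an arc depends on the moment at which the arc is entered. A potential for the A\* algorithm [4] is obtained by replacing every travel time function with a constant lower bound and computing static distances to the target. The best such constant is the minimum of the function. This function involves trigonometric terms and a square root, and it can have several local extrema between two forecasts.

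Three lines of earlier work are relevant.

- *Super-optimal wind* was introduced by Blanco, Borndörfer, Hoang, Kaier, Schienle, Schlechte, and Schlobach [1], see also Schienle [7, 8]. Time is cut into cells of length $\Delta$, and the largest tailwind in each cell is combined with the smallest crosswind. The main theorem of [1] bounds the resulting ground speed error by $(1+2\pi)v\Delta/L$. Here $L$ is the time between forecasts, and the airspeed $v$ must be at least twice the largest wind speed $r^*$. Later work addresses search space pruning [9] and vertical profiles [2]. We are not aware of a bound of better order for this problem.
- *Hybrid root finders* combine bisection on a logarithmic scale with Newton's method. Ye [11] and Rojas and Ye [5] obtain doubly logarithmic operation counts in this way for certain classes of monotone analytic functions. We use the same combination, with a direct analysis.
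- *Convex curves* can be approximated by $K$ pieces with error $O(K^{-2})$, see Dudley [3] and Rote [6]. The underlying idea is to limit the change of position and the change of slope at the same time. We apply it to airspeed and crosswind.

This paper contains three results, all in the wind model of [1].

- For a *known airspeed* $v>r^*$, we construct a *critical wind* overestimator with error at most $4^{-2^m}r^*$. It takes $O(m+1)$ real operations per forecast interval and needs no discretization (Theorem 5). The relative travel time error is at most $2^{-16}$ for $m=3$ and at most $2^{-64}$ for $m=5$. There are two obstacles to such a bound. The global maximum has to be identified, and it can be arbitrarily close to degenerate, so that the usual local analysis of Newton's method is not uniform. We show that at most one interior point per forecast interval matters, and we give a closed-form starting bracket that remains valid near all degeneracies.
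- For an *unknown airspeed*, we retain a useful feature of super-optimal wind, namely that its artificial wind vectors do not depend on the aircraft. With $K$ vectors and $N$ forecast intervals, the bound of [1] reads $(1+2\pi)vN/K$. We obtain $9r^*/K^2$ for all $v>r^*$, independently of $N$ (Theorem 9). As in the proof in [1], the wind may turn by at most $2\pi$ between forecasts.
- We prove two *lower bounds* for arcs whose best entry time is unique and interior to a forecast interval with non-constant wind speed. On every such arc, super-optimal wind has error $\Omega(\Delta)$ (Proposition 10). Moreover, any $K$ wind vectors have error $\Omega(K^{-2})$ at some nearby airspeed (Theorem 11).

Section 2 fixes the model and recalls the known bound. Section 3 proves the main theorem. Section 4 deals with unknown airspeeds and with the lower bounds.

## 2 The Horizontal Flight Planning Problem

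An airway network is a directed graph in which every arc $a$ carries a *travel time function* $T(a,\cdot)$ of the entry time $\tau\in[t_0,t_N]$. A time-independent potential $\Pi$ on the nodes is *feasible* if

$$\Pi(u)-\Pi(u')\le T(a,\tau)\qquad\text{for all arcs }a=(u,u')\text{ and all }\tau\in[t_0,t_N].$$

Under the usual FIFO assumption, A\* with a feasible potential finds fastest paths. The bounds below do not depend on this assumption.

### 2.1 Wind and Ground Speed

We fix an arc and mostly omit it from the notation. Forecasts are given at times $t_0<\dots<t_N$ with spacing $L$. On each *forecast interval* $[t_{i-1},t_i]$, the wind speed $r(\tau)\ge0$ and the wind direction $\theta(\tau)$ relative to the arc are affine functions. The wind vector $w=(w_T,w_C)$ consists of the tailwind $w_T=r\cos\theta$ and the crosswind $w_C=r\sin\theta$.

Let $r^*:=\max_\tau r(\tau)$. Throughout, the airspeed satisfies $v>r^*$. A wind vector $(x,y)$ produces the ground speed

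$$g_v(x,y):=x+\sqrt{v^2-y^2}.$$

With $h:=\sqrt{v^2-w_C^2}$, the ground speed at time $\tau$ is $v^G(\tau)=w_T(\tau)+h(\tau)$. It is positive because $h>|w_T|$. For an arc of length $d$, the travel time is $T(a,\tau)=d/v^G(\tau)$. The quantities of interest are

$$v^G_*:=\max_{\tau\in[t_0,t_N]}v^G(\tau)\qquad\text{and}\qquad T^*:=\min_{\tau\in[t_0,t_N]}T(a,\tau)=\frac d{v^G_*}.$$

We compute with exact real numbers. An *operation* is an arithmetic operation, a comparison, a rounding to an integer, a square or cube root, or an evaluation of $\sin$, $\cos$, or $\arctan$.

### 2.2 Super-Optimal Wind

Let $L/\Delta$ be an integer, and divide $[t_0,t_N]$ into $K=NL/\Delta$ cells of length $\Delta$. The super-optimal wind of a cell is the vector $(\max w_T,\min|w_C|)$, with both extrema taken over the cell. Let $\bar v_\Delta$ be the largest value of $g_v$ on these $K$ vectors. We quote the following result for comparison only, with the constant given in its proof.

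▶ **Theorem 1** (Blanco et al. [1, Theorem 2])**.** *If $v\ge2r^*$ and $\theta$ changes by at most $2\pi$ on each forecast interval, then*

$$0\le\bar v_\Delta-v^G_*\le(1+2\pi)\,v\,\Delta/L.$$

## 3 Potentials for a Known Airspeed

In this section we work on one forecast interval at a time. Except in the statements of Theorem 5 and Corollary 6, speeds are scaled so that $v=1$.

### 3.1 Local Maxima of the Ground Speed

If the wind speed $r$ is constant on the interval, then

$$v^G=r\cos\theta+\sqrt{1-r^2+r^2\cos^2\theta}$$

is a non-decreasing function of $\cos\theta$. Its maximum is $1+r$ if $\theta$ meets $2\pi\mathbb Z$, and is attained at an endpoint otherwise.

If the wind speed is not constant, we use it as the parameter in place of time. It ranges over an interval $[r_-,r_+]\subset[0,1)$, and $\theta=\theta_0+\kappa_0r$ for suitable real numbers $\theta_0,\kappa_0$. We write $g(r)$ for the ground speed.

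To describe the critical points of $g$, define the following functions of $r\ge0$ for a parameter $\kappa\in\mathbb R$:

$$p:=\sqrt{1+\kappa^2r^2},\qquad c:=\frac{\kappa r}p,\qquad q:=r(p+\kappa),$$

$$G_\kappa:=\kappa r+\arctan q,\qquad V_\kappa:=\sqrt{1+r^2+2rc},$$

$$A:=\frac{1+rc}{V_\kappa^2},\qquad B:=p+\kappa+\frac\kappa{p^2}.$$

The function $G_\kappa$ will locate the critical points, and $V_\kappa$ will give their values. We drop the index $\kappa$ when it is clear. The definitions imply $|c|<1$, $q\ge0$, and

$$1-c^2=p^{-2},\qquad rp'=pc^2,\qquad rc'=c(1-c^2),\qquad V^2=(r+c)^2+1-c^2.\tag{1}$$

In particular, $V>0$, and $A>0$ on $[0,1]$.

For $\kappa\ge0$, the function $B$ is positive. For $\kappa<0$, it is strictly increasing and unbounded, with $B(0)=1+2\kappa$. Let $\rho=\rho_\kappa$ be $0$ if $\kappa\ge-\frac12$, and the unique positive zero of $B$ otherwise. Then

$$B<0\ \text{ on }[0,\rho),\qquad B(\rho)\ge0,\qquad B>0\ \text{ on }(\rho,\infty).\tag{2}$$

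For $\kappa<-\frac12$ we have $\rho=\sqrt{\eta^{-2}-1}/|\kappa|$, where $\eta$ is the unique real root of $\eta^3+\eta=1/|\kappa|$. By Cardano's formula, $\rho$ can be computed with $O(1)$ operations.

▶ **Lemma 2.** *For every $\kappa$,*

$$G'=AB\qquad\text{and}\qquad VV'=r+c(2-c^2)=rB/p.\tag{3}$$

*If $\rho<1$, then $\kappa>-1$, the functions $G$ and $V$ are strictly increasing on $[\rho,1]$, and on this interval*

$$V'\le\frac{\sqrt5}2\qquad\text{and}\qquad V\ge\frac56.\tag{4}$$

**Proof.** Since $q=p(r+c)$, (1) gives $1+q^2=p^2V^2$. Also, $q'=p+\kappa+pc^2$. Using $\kappa r=pc$ and $1/p=p(1-c^2)$, we obtain

$$\begin{aligned}V^2G'&=\kappa(1+r^2+2rc)+\frac{1+c^2}p+\frac\kappa{p^2}\\&=p+\kappa+\frac\kappa{p^2}+prc+2pc^2-pc^4=(1+rc)B.\end{aligned}$$

Furthermore, $VV'=r+c+rc'=r+c+c/p^2=rB/p$. This proves (3).

If $\kappa=-\mu\le-1$, then at $r=1$

$$p-\mu=\frac1{p+\mu}<\frac1{2\mu}\le\frac\mu{1+\mu^2}.$$

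Thus $B(1)<0$ and $\rho>1$. Hence $\rho<1$ implies $\kappa>-1$. Monotonicity follows from (2) and (3).

By the Cauchy–Schwarz inequality and (1),

$$VV'=(r+c)\cdot1+\sqrt{1-c^2}\cdot c\sqrt{1-c^2}\le V\sqrt{1+c^2(1-c^2)}\le\frac{\sqrt5}2V.$$

It remains to bound $V$ from below. If $c\ge0$, then $V\ge1$. If $c<0$, then $B\ge0$ and (3) give $|c|(2-c^2)\le r\le1$. The function $x(2-x^2)$ is concave on $[0,1]$, with values $\frac{28}{27}$ at $\frac23$ and $1$ at $1$. It therefore exceeds $1$ on $[\frac23,1)$, so $|c|<\frac23$. We conclude that

$$V^2=1+r(r-2|c|)\ge1-r|c|^3\ge\frac{19}{27}>\frac{25}{36}.\qquad◀$$

For a sign $\sigma\in\{+1,-1\}$ and $\kappa=\sigma\kappa_0$, let

$$\Lambda_\sigma:=\frac\pi2-\sigma\theta_0+2\pi\mathbb Z,\qquad Z_\sigma:=\bigl\{r:\ \max\{r_-,\rho_\kappa\}<r<r_+,\ G_\kappa(r)\in\Lambda_\sigma\bigr\}.$$

The sets $Z_\sigma$ are finite by Lemma 2.

▶ **Lemma 3.** *The local maximizers of $g$ in $(r_-,r_+)$ are exactly the points of $Z_{+1}\cup Z_{-1}$. On $Z_\sigma$, we have $g=V_{\sigma\kappa_0}$ and $w_C\ne0$. At most one of the two sets is non-empty.*

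**Proof.** Where $\sin\theta=0$, we have $g'=\cos\theta=\pm1$, so these points are not critical. Near any other point of $(r_-,r_+)$, there are a sign $\sigma$ and an integer $j$ with $\vartheta:=\sigma\theta-2\pi j\in(0,\pi)$. Replacing $\theta$ by $\vartheta$ does not change $g$, and $\vartheta'=\kappa:=\sigma\kappa_0$.

The definition of $g$ implies

$$g^2-2gr\cos\vartheta+r^2=1.\tag{5}$$

Hence $(g\cos\vartheta-r,\ g\sin\vartheta)=(\cos\psi,\sin\psi)$ for some $\psi\in(0,\pi)$. Differentiating (5) yields

$$hg'=g\cos\vartheta-r-\kappa rg\sin\vartheta=\sin\psi\,(\cot\psi-\kappa r).$$

For fixed $r<1$, the function $f(x)=x+r\sqrt{1+x^2}$ is strictly increasing, and

$$f(\cot\psi)=\frac{\cos\psi+r}{\sin\psi}=\cot\vartheta,\qquad f(\kappa r)=q.$$

So $g'$ has the sign of $\cot\vartheta-q$, which is the sign of $\frac\pi2-\vartheta-\arctan q$. With $b:=\frac\pi2-\sigma\theta_0+2\pi j\in\Lambda_\sigma$, this reads

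$$\operatorname{sign}g'(r)=\operatorname{sign}\bigl(b-G_\kappa(r)\bigr).\tag{6}$$

At a critical point, $\cot\psi=\kappa r$. Therefore $\cos\psi=c$ and $g^2=(r+\cos\psi)^2+\sin^2\psi=V_\kappa^2$.

Let $r$ be a local maximizer, so that $G_\kappa(r)=b$. If $r\le\rho_\kappa$, then $G_\kappa$ is strictly decreasing to the left of $r$ by (2) and (3). Then (6) gives $g'<0$ just to the left of $r$, which is impossible. Thus $r\in Z_\sigma$.

Conversely, let $r\in Z_\sigma$, and define $j$ by $G_\kappa(r)=\frac\pi2-\sigma\theta_0+2\pi j$. Then $\vartheta=\frac\pi2-\arctan q\in(0,\pi)$. So $w_C\neq0$, and (6) applies near $r$. Since $G_\kappa$ is strictly increasing there, $r$ is a local maximizer.

Finally, suppose that $r_1\in Z_{+1}$ and $r_2\in Z_{-1}$. Then $|\kappa_0|<1$ by Lemma 2, and

$$\Sigma:=G_{\kappa_0}(r_1)+G_{-\kappa_0}(r_2)\in\pi+2\pi\mathbb Z.$$

The arctangent terms are non-negative, so $\Sigma\ge\kappa_0(r_1-r_2)>-1$. On the other hand, monotonicity gives

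$$\Sigma<G_{\kappa_0}(1)+G_{-\kappa_0}(1)=\frac\pi2,$$

because the positive numbers $\sqrt{1+\kappa_0^2}\pm\kappa_0$ have product $1$. This is a contradiction. ◀

If $Z_\sigma\ne\emptyset$, we call $r^\circ:=\max Z_\sigma$ the *critical wind speed* of the forecast interval. As $V$ is strictly increasing, $r^\circ$ is strictly better than every other interior local maximizer. Consequently,

$$\max_{[r_-,r_+]}g=\max\{g(r_-),\ g(r_+),\ V(r^\circ)\},\tag{7}$$

where the last entry is omitted if both sets are empty.

Whether $Z_\sigma$ is empty can be decided with $O(1)$ operations. It is empty if $\rho_\kappa\ge r_+$. Otherwise, let $b$ be the largest element of $\Lambda_\sigma$ that is strictly smaller than $G_\kappa(r_+)$. Then $Z_\sigma\neq\emptyset$ if and only if $b>G_\kappa(\max\{r_-,\rho_\kappa\})$. In that case, $r^\circ$ is the unique solution of $G_\kappa(r)=b$ in $(\rho_\kappa,r_+)$.

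### 3.2 A Potential Using Critical Wind

The equation $G(r)=b$ can be badly conditioned. For $\kappa\le-\frac12$ we have $G'(\rho)=0$, and for $\kappa=-\frac12$ also $G''(\rho)=0$. The solution can therefore be close to a double or triple root. We avoid this difficulty by measuring errors relative to the distance from $\rho$.

Suppose that $\rho<1$. Put $H(s):=G(\rho+s)-G(\rho)$ and

$$M(s):=\begin{cases}(1+\kappa)s&\text{if }\kappa\ge0,\\ \max\{B(\rho)s,\ \kappa^2\rho s^2,\ \kappa^2s^3\}&\text{if }\kappa<0.\end{cases}$$

The function $M$ is an increasing bijection of $[0,\infty)$. Its inverse is the minimum of the inverses of its non-zero monomials, so it can be evaluated with $O(1)$ operations. The next lemma is proved in Subsection 3.3.

▶ **Lemma 4.** *If $\rho<1$, then for all $0<s\le1-\rho$,*

$$M(s/3)\le H(s)\le M(3s)\qquad\text{and}\qquad s\,|H''(s)|\le3H'(s).$$

Fix an integer $m\ge0$ and write $\varepsilon_m:=4^{-2^m}$. On each forecast interval that has a critical wind speed, take $\kappa$, $\rho$, and $b$ as at the end of Subsection 3.1. Set $\hat b:=b-G(\rho)>0$ and $s_{\max}:=r_+-\rho$, and proceed as follows.

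1. Compute $\hat s:=M^{-1}(\hat b)$ and form the bracket $[\hat s/3,\ \min\{3\hat s,s_{\max}\}]$.
2. Repeat four times: split the bracket at the geometric mean $s$ of its endpoints, and keep the left part if $H(s)\ge\hat b$ and the right part otherwise. Let $s_0$ be the geometric mean of the final endpoints.
3. For $k=0,\dots,m-1$, set
$$s_{k+1}:=\min\Bigl\{s_k-\frac{H(s_k)-\hat b}{H'(s_k)},\ s_{\max}\Bigr\}.$$
4. Return $V(\rho+\bar s)$, where $\bar s:=\min\{s_m/(1-\varepsilon_m/3),\ s_{\max}\}$.

The *critical wind overestimator* $\bar v^G_m$ is the maximum of the returned values, the ground speeds at $t_0,\dots,t_N$, and the exact maxima on the intervals with constant wind speed. After undoing the scaling, we have our main result.

▶ **Theorem 5.** *Assume that $v>r^*$. For every integer $m\ge0$, the value $\bar v^G_m$ is computed with $O(N(m+1))$ operations, where the implied constant is absolute, and*

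$$0\le\bar v^G_m-v^G_*\le4^{-2^m}\,r^*\,\min\Bigl\{1,\ \frac{v^G_*}v\Bigr\}.$$

**Proof.** The operation count follows from the description. For the error bound, let $v=1$. By (7), it suffices to compare each returned value with the corresponding $V(r^\circ)$. Put $s^\circ:=r^\circ-\rho\in(0,s_{\max})$, so that $H(s^\circ)=\hat b$, and let $e_k:=|s_k-s^\circ|/s^\circ$.

Lemma 4 gives $M(s^\circ/3)\le M(\hat s)\le M(3s^\circ)$. Thus the first bracket contains $s^\circ$, and so do the later ones, because $H$ is strictly increasing. The ratio of the endpoints is at most $9$ initially and at most $9^{1/16}$ after Step 2. Hence $s_0$ and $s^\circ$ differ by a factor of at most $3^{1/16}$. Since $(13/12)^{16}>1+\frac{16}{12}+\frac{120}{144}>3$, we get

$$e_0\le\frac1{12}=\frac{\varepsilon_0}3.$$

Suppose that $e_k\le\varepsilon_k/3\le\frac1{12}$, and let $\xi$ lie between $s^\circ$ and $s_k$. Then $\frac{11}{12}s^\circ\le\xi\le s_{\max}$, and $\xi$ and $s_k$ differ by a factor of at most $\frac{12}{11}$. Integrating $|(\log H')'(s)|\le3/s$ gives $H'(\xi)\le(\frac{12}{11})^3H'(s_k)$. Therefore

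$$\frac{|H''(\xi)|}{H'(s_k)}\le\frac3\xi\cdot\frac{H'(\xi)}{H'(s_k)}\le\Bigl(\frac{12}{11}\Bigr)^4\frac3{s^\circ}\le\frac6{s^\circ}.$$

Integration by parts shows that

$$s_k-\frac{H(s_k)-\hat b}{H'(s_k)}-s^\circ=\int_{s^\circ}^{s_k}(\xi-s^\circ)\frac{H''(\xi)}{H'(s_k)}\,d\xi,$$

and the absolute value of this integral is at most $3e_k^2s^\circ$. Taking the minimum with $s_{\max}$ does not increase the distance from $s^\circ$. Thus $e_{k+1}\le3e_k^2\le\varepsilon_{k+1}/3$. By induction, all iterates lie in $(0,s_{\max}]$, and $e_m\le\varepsilon_m/3$.

It follows that

$$0\le\bar s-s^\circ\le\frac{2\varepsilon_m/3}{1-\varepsilon_m/3}\,s^\circ\le\frac8{11}\,\varepsilon_mr^*.$$

Lemma 2 now yields

$$0\le V(\rho+\bar s)-V(r^\circ)\le\frac{4\sqrt5}{11}\,\varepsilon_mr^*\le\frac56\,\varepsilon_mr^*.$$

Finally, $\frac56\le V(r^\circ)\le v^G_*$ by (4), so $\frac56\le\min\{1,v^G_*\}$. ◀

For every arc, define $\underline T_m:=d/\bar v^G_m$. Given a target node, let $\Pi_m(u)$ be the distance from $u$ to the target with respect to the arc costs $\underline T_m$. We disregard nodes that cannot reach the target.

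▶ **Corollary 6.** *Assume that $v>r^*$ on every arc. Then, on every arc,*

$$0\le T^*-\underline T_m\le4^{-2^m}\,\frac{r^*}v\,T^*.$$

*The potential $\Pi_m$ is feasible, and $\Pi_m\ge(1-4^{-2^m})\,\Pi$ for every feasible time-independent potential $\Pi$ that vanishes at the target.*

**Proof.** We have $T^*-\underline T_m=T^*(\bar v^G_m-v^G_*)/\bar v^G_m$, so the first claim follows from Theorem 5. For an arc $a=(u,u')$, the triangle inequality gives $\Pi_m(u)-\Pi_m(u')\le\underline T_m\le T(a,\tau)$. Hence $\Pi_m$ is feasible. Any feasible $\Pi$ satisfies $\Pi(u)-\Pi(u')\le T^*\le\underline T_m/(1-\varepsilon_m)$. Summing this along a $\underline T_m$-shortest path to the target proves the last claim. ◀

Neither the equal spacing of the forecasts nor a bound on the change of wind direction was used. In particular, Theorem 5 also applies to any time window within $[t_0,t_N]$.

### 3.3 Uniform Estimates for the Critical Wind Equation

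**Proof of Lemma 4.** Let $r=\rho+s\le1$ and $z:=rc=\kappa r^2/p$. By Lemma 2, $\kappa>-1$, so $r^2+z\ge0$. From $V^2-(1+z)=r^2+z$ and $2(1+z)-V^2=1-r^2$, we obtain

$$\tfrac12\le A\le1.\tag{8}$$

By (1), $rz'=z(2-c^2)$. Logarithmic differentiation of $A=(1+z)/(1+r^2+2z)$ gives

$$-\frac{rA'}A=\frac{2r^2(1+z)+z(2-c^2)(1-r^2)}{(1+z)V^2}.\tag{9}$$

Recall that $H'=AB$, so $H''/H'=A'/A+B'/B$. There are two cases.

**1.** $\kappa\ge0$. Here $\rho=0$, $s=r$, and $z\ge0$. Since $1\le p\le1+\kappa$, we have $1+\kappa\le B\le1+3\kappa$. By (8), $\frac12(1+\kappa)\le H'\le3(1+\kappa)$. Integration proves the first claim.

By (9), $0\le-rA'/A\le(2r^2+2z)/V^2\le1$. By (1),

$$rB'=pc^2-2\kappa c^2(1-c^2)\in[-\kappa/2,\ p],$$

so $|rB'|\le B$. Therefore $s|H''|\le2H'$.

**2.** $\kappa=-\mu$ with $0<\mu<1$. Here $1\le p\le\sqrt2$ and $z\le0$. Regarded as a function of $r^2$, $B$ has the derivative

$$\frac{dB}{d(r^2)}=\mu^2\Bigl(\frac1{2p}+\frac\mu{p^4}\Bigr)\in\Bigl[\frac{\mu^2}3,\ \frac{3\mu^2}2\Bigr].\tag{10}$$

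Since $r^2-\rho^2=2\rho s+s^2$, it follows from (8) that

$$\tfrac12B(\rho)+\tfrac16\mu^2(2\rho s+s^2)\le H'(s)\le B(\rho)+\tfrac32\mu^2(2\rho s+s^2).$$

All terms are non-negative, and integration yields

$$\begin{aligned}H(s)&\ge\tfrac12B(\rho)s+\tfrac16\mu^2\rho s^2+\tfrac1{18}\mu^2s^3\ge M(s/3),\\H(s)&\le B(\rho)s+\tfrac32\mu^2\rho s^2+\tfrac12\mu^2s^3\le3M(s)\le M(3s).\end{aligned}$$

The derivative in (10) is positive and decreasing. Together with $B(\rho)\ge0$, this implies

$$B(r)\ge(r^2-\rho^2)\frac{dB}{d(r^2)}\ge rs\,\frac{dB}{d(r^2)}=\frac{sB'(r)}2.$$

Hence $0\le sB'/B\le2$.

The numerator in (9) is at most $2r^2(1+z)$ and at least

$$2r^2(1+z)+2z(1-r^2)=2(r^2+z)\ge0.$$

By (4), we get $0\le-rA'/A\le2/V^2<3$. As $s\le r$, it follows that $-3\le sH''/H'\le2$. ◀

## 4 Artificial Wind for an Unknown Airspeed

The critical wind speed depends on $v$, whereas the super-optimal wind vectors do not. We now ask how accurate a list of $K$ wind vectors can be if it has to serve all airspeeds. In this section, $F(v)$ denotes the value $v^G_*$ at airspeed $v$.

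### 4.1 A Quadratic Error Bound

The construction samples the wind and then discards most of the samples. Divide every forecast interval into $n$ equal parts, and let $W_n$ be the set of vectors $(w_T,|w_C|)$ at the resulting $nN+1$ time points.

▶ **Lemma 7.** *If $\theta$ changes by at most $2\pi$ on each forecast interval, then for every $v>r^*$,*

$$0\le F(v)-\max_{W_n}g_v\le\frac{11\,r^*}{n^2}.$$

**Proof.** The left inequality is clear. For the right one, we may assume that the value $F=F(v)$ is not attained at any forecast time. It is then attained at an interior point $\tau^*$ of a forecast interval, which we rescale to unit length. We have $F\ge\frac56v$. Indeed, this follows from Lemmas 2 and 3 if the wind speed is not constant on the interval, and $F=v+r$ otherwise.

On this interval, consider

$$Q(\tau):=F^2-v^2+r^2-2Fw_T=(F-w_T-h)(F-w_T+h).$$

Since $h>w_T$, we have $Q\ge F\,(F-v^G)\ge0$. Also $Q(\tau^*)=0$, and hence $Q'(\tau^*)=0$. From $|r'|\le r^*$ and $|\theta'|\le2\pi$, we get

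$$|w_T''|=|2r'\theta'\sin\theta+r\theta'^2\cos\theta|\le r^*\sqrt{4\theta'^2+\theta'^4}\le(4\pi^2+2)\,r^*.$$

Therefore

$$\frac{Q''}{2F}=\frac{r'^2}F-w_T''\le\Bigl(\frac65+4\pi^2+2\Bigr)r^*\le44\,r^*.$$

Some sample time $\tau$ in the interval satisfies $|\tau-\tau^*|\le1/(2n)$. Taylor's theorem gives $F-v^G(\tau)\le Q(\tau)/F\le11r^*/n^2$. ◀

Let $w_1=(x_1,y_1)$ and $w_2=(x_2,y_2)$ be vectors with $y_1,y_2\ge0$, and let $v_1,v_2>\max\{y_1,y_2\}$. With oriented integrals,

$$\begin{aligned}D(v_1,v_2;y_1,y_2)&:=\bigl[g_{v_2}(w_2)-g_{v_1}(w_2)\bigr]-\bigl[g_{v_2}(w_1)-g_{v_1}(w_1)\bigr]\\&=\int_{v_1}^{v_2}\!\!\int_{y_1}^{y_2}\frac{\xi\eta}{(\xi^2-\eta^2)^{3/2}}\,d\eta\,d\xi.\end{aligned}\tag{11}$$

If $w_1$ maximizes $g_{v_1}$ and $w_2$ maximizes $g_{v_2}$ over the same set of vectors, then

$$0\le g_{v_1}(w_1)-g_{v_1}(w_2)\le D(v_1,v_2;y_1,y_2).\tag{12}$$

In particular, the optimal crosswind is non-decreasing in the airspeed. This is an instance of the monotonicity principle of Topkis [10].

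▶ **Lemma 8.** *Let $R>0$, let $W\subset\mathbb R\times[0,R]$ be finite and non-empty, and let $K\ge1$ be an integer. With $O(K+|W|\log|W|)$ operations, one can find a subset $\tilde W\subseteq W$ of at most $K$ vectors such that for every $v>R$,*

$$\max_Wg_v-\max_{\tilde W}g_v\le\frac{8R}{K^2}.$$

**Proof.** By scaling, let $R=1$. Define the increasing functions

$$\alpha(\xi):=(1-1/\xi)^{1/4}\quad(\xi>1),\qquad\beta(\eta):=1-(1-\eta^2)^{1/4}\quad(0\le\eta\le1).$$

The quantity $1-\eta^2/\xi^2$ is at least $1-1/\xi$ and at least $1-\eta^2$. For $\eta<1$, this gives

$$\frac{\xi\eta}{(\xi^2-\eta^2)^{3/2}}\le\frac{\xi^{-2}}{(1-1/\xi)^{3/4}}\cdot\frac\eta{(1-\eta^2)^{3/4}}=8\,\alpha'(\xi)\,\beta'(\eta).\tag{13}$$

For each $v>1$, choose a maximizer $(x(v),y(v))$ of $g_v$ over $W$. Assign to $v$ the *key* $\alpha(v)+\beta(y(v))\in[0,2]$. Divide $[0,2]$ into $K$ intervals of length $2/K$. For each interval that contains a key, pick one airspeed with such a key and put its maximizer into $\tilde W$.

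Let $v_1>1$ be arbitrary, and let $v_2$ be the airspeed picked for the interval containing the key of $v_1$. Denote the two maximizers by $w_1,w_2$, and put

$$\delta_\alpha:=\alpha(v_2)-\alpha(v_1),\qquad\delta_\beta:=\beta(y_2)-\beta(y_1).$$

By (12), the loss at $v_1$ is at most $D=D(v_1,v_2;y_1,y_2)\geq0$. If $D>0$, then $\delta_\alpha$ and $\delta_\beta$ have the same sign by (11). In this case, (13) yields

$$D\le8\,\delta_\alpha\delta_\beta\le2(\delta_\alpha+\delta_\beta)^2\le\frac8{K^2}.$$

To compute $\tilde W$, sort $W$ by crosswind, keeping only the largest tailwind in case of ties. For $y_1<y_2$, the difference $g_v(w_2)-g_v(w_1)$ is strictly increasing in $v$ by (11). It can vanish only if $x_2>x_1$, and then exactly when

$$2\sqrt{v^2-y_2^2}=\frac{y_2^2-y_1^2}{x_2-x_1}-(x_2-x_1).$$

So any two of the functions $v\mapsto g_v(w)$ cross at most once, in the direction given by the sorting, and the crossing is found with $O(1)$ operations. The linear-time stack algorithm for the upper envelope of lines sorted by slope therefore applies. It splits $(1,\infty)$ into at most $|W|$ intervals, each with a fixed maximizer. Their key ranges are explicit intervals in increasing order. One simultaneous scan of these ranges and of the $K$ subintervals of $[0,2]$ produces $\tilde W$. ◀

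▶ **Theorem 9.** *Assume that $\theta$ changes by at most $2\pi$ on each forecast interval. For every integer $K\ge1$, one can compute, with $O(NK\log(2NK))$ operations and without knowing the airspeed, a set $S\subset\mathbb R\times[0,r^*]$ of at most $K$ vectors such that*

$$0\le\max_Sg_v-F(v)\le\frac{9\,r^*}{K^2}\qquad\text{for every }v>r^*.$$

**Proof.** If $r^*=0$, take $S=\{(0,0)\}$. Otherwise, apply Lemma 8 with $W=W_{4K}$ and $R=r^*$. Together with Lemma 7, this gives

$$0\le F(v)-\max_{\tilde W}g_v\le\Bigl(\frac{11}{16}+8\Bigr)\frac{r^*}{K^2}.$$

We obtain $S$ by adding $9r^*/K^2$ to the tailwind of every vector in $\tilde W$. ◀

For the number $K=NL/\Delta$ of vectors used in Theorem 1, the new bound is $9r^*\Delta^2/(NL)^2$. It is smaller than the bound of Theorem 1 for every $\Delta$.

### 4.2 Limits on the Quality of Artificial Wind

Call an arc *regular at airspeed $v$* if $v^G$ attains its maximum at exactly one time $\tau^*$, and $\tau^*$ is interior to a forecast interval with non-constant wind speed.

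For example, let $N=1$, let $r$ grow from $r^*/2$ to $r^*>0$, and let $\theta$ run from $-\pi/2$ to $\pi/2$. The ground speed is below $v$ at both ends and above $v$ in the middle. By Subsection 3.1, this arc is regular at every $v>r^*$.

On a regular arc,

$$w_C(\tau^*)\ne0,\qquad w_C'(\tau^*)\ne0,\qquad w_T'(\tau^*)\ne0.\tag{14}$$

The first statement is part of Lemma 3. For the other two, note that at any interior maximizer

$$w_T'=-h'=\frac{w_Cw_C'}h.\tag{15}$$

So if one of $w_T'$ and $w_C'$ vanished at $\tau^*$, both would. This contradicts $w_T'^2+w_C'^2\ge r'^2>0$.

We first show that no sharper analysis of super-optimal wind can improve the order in Theorem 1.

▶ **Proposition 10.** *If the arc is regular at $v$, then there is a constant $C>0$, depending on the arc and on $v$, such that $\bar v_\Delta-v^G_*\ge C\Delta$ whenever $L/\Delta$ is a positive integer.*

**Proof.** Let $[\tau^*-\Delta_1,\tau^*+\Delta_2]$ be a cell containing $\tau^*$, where $\Delta_1+\Delta_2=\Delta$. Then $\bar v_\Delta\ge\max w_T+\max h$, with both maxima taken over this cell. Put $\gamma:=w_T'(\tau^*)=-h'(\tau^*)\ne0$. If $\gamma>0$, then

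$$\bar v_\Delta\ge w_T(\tau^*+\Delta_2)+h(\tau^*-\Delta_1)=v^G_*+\gamma\Delta+O(\Delta^2).$$

If $\gamma<0$, we exchange the two endpoints. This proves the claim for all but finitely many $\Delta$. For each remaining $\Delta$ the error is positive, because a small step from $\tau^*$ into the cell strictly increases either $w_T$ or $h$. ◀

The order in Theorem 9 cannot be improved by any choice of vectors, even if underestimation is allowed.

▶ **Theorem 11.** *Let the arc be regular at $v_0$, and let $I\subset(r^*,\infty)$ be an open interval containing $v_0$. There is a constant $C>0$, depending on the arc and on $I$, such that every non-empty set $S$ of at most $K$ vectors, on which $g_v$ is defined for all $v\in I$, satisfies*

$$\sup_{v\in I}\Bigl|\max_Sg_v-F(v)\Bigr|\ge\frac C{K^2}.$$

**Proof.** By (14), there is a compact interval $U$ around $\tau^*$, interior to the forecast interval, on which $w_C$, $w_C'$, and $w_T'$ do not vanish. By continuity and the uniqueness of $\tau^*$, there is a compact interval $J\subset I$ of positive length such that, for $v\in J$, all optimal times lie in $U$. For each $v\in J$, choose an optimal time $\tau(v)$, and let $y(v):=|w_C(\tau(v))|$.

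By (15), $v=\phi(\tau(v))$, where

$$\phi:=|w_C|\sqrt{1+(w_C'/w_T')^2}.$$

The function $\phi$ does not depend on $v$ and is Lipschitz on $U$. Moreover, the derivative of $w_C^2$ is bounded away from zero on $U$, and $y(v)$ is non-decreasing by (12). Hence there is a constant $C_1>0$ with

$$y(\tilde v)^2-y(v)^2\ge C_1(\tilde v-v)\qquad\text{for all }v<\tilde v\text{ in }J.\tag{16}$$

Take $3K+1$ equally spaced airspeeds in $J$, with spacing $\ell=|J|/(3K)$. Four of them, $v_1<v_2<v_3<v_4$, have a common maximizer $w_0=(x_0,y_0)$ in $S$. We may assume that $y_0\ge0$. Let $y_i:=y(v_i)$, $w_i:=(w_T(\tau(v_i)),y_i)$, and $E_i:=g_{v_i}(w_0)-F(v_i)$. From $F(v_1)\ge g_{v_1}(w_2)$ and $F(v_4)\ge g_{v_4}(w_3)$, we obtain

$$E_2-E_1\ge D(v_1,v_2;y_2,y_0),\qquad E_3-E_4\ge D(v_3,v_4;y_0,y_3).$$

By (16), at least one of $y_0^2-y_2^2$ and $y_3^2-y_0^2$ is at least $C_1\ell/2$. The integrand in (11) is at least $\eta/\xi^2$. So one of the two right-hand sides is at least $C_1\ell^2/(4(\max J)^2)$, and

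$$\max_i|E_i|\ge\frac{C_1|J|^2}{72\,(\max J)^2}\cdot\frac1{K^2}.\qquad◀$$

## 5 Conclusion

Suppose that wind speed and direction are interpolated linearly and that the aircraft is faster than the wind. Then the minimal travel time on an arc can be underestimated with relative error $\varepsilon$ using $O(\log\log(1/\varepsilon))$ real operations per forecast interval, uniformly over all forecasts. Super-optimal wind needs $\Omega(1/\varepsilon)$ cells for the same accuracy on every regular arc. The resulting A\* potential is within a factor $1-\varepsilon$ of the largest feasible time-independent potential that vanishes at the target.

If the airspeed is not known in advance and the wind turns by at most $2\pi$ between forecasts, then $K$ artificial wind vectors give an error of at most $9r^*/K^2$, regardless of the length of the forecast horizon. On regular arcs, the order $K^{-2}$ is optimal.

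These results concern exact arithmetic, and we have not run computational experiments. A floating-point implementation would need an additional safety margin for rounding errors. We do not know whether the operation count in Theorem 5 is optimal. It also remains open whether a description like Lemma 3 exists for climb and descent, where the airspeed varies along an arc.

## References

1. Marco Blanco, Ralf Borndörfer, Nam-Dũng Hoang, Anton Kaier, Adam Schienle, Thomas Schlechte, and Swen Schlobach. Solving time dependent shortest path problems on airway networks using super-optimal wind. In *ATMOS 2016*, volume 54 of *OASIcs*, pages 12:1–12:15, 2016.
2. Marco Blanco, Ralf Borndörfer, and Pedro Maristany de las Casas. An A\* algorithm for flight planning based on idealized vertical profiles. In *ATMOS 2022*, volume 106 of *OASIcs*, pages 1:1–1:15, 2022.
3. Richard M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3):227–236, 1974.
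4. Peter E. Hart, Nils J. Nilsson, and Bertram Raphael. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics*, 4(2):100–107, 1968.
5. J. Maurice Rojas and Yinyu Ye. On solving fewnomials over intervals in fewnomial time. arXiv:math/0106225, 2001.
6. Günter Rote. The convergence rate of the Sandwich algorithm for approximating convex functions. *Computing*, 48:337–361, 1992.
7. Adam Schienle. Shortest paths on airway networks. Master's thesis, Freie Universität Berlin, 2016.
8. Adam Schienle. Solving the time-dependent shortest path problem using super-optimal wind. In *Operations Research Proceedings 2017*. Springer, 2018.
9. Adam Schienle, Pedro Maristany, and Marco Blanco. A priori search space pruning in the flight planning problem. In *ATMOS 2019*, volume 75 of *OASIcs*, pages 8:1–8:14, 2019.
10. Donald M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26(2):305–321, 1978.
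11. Yinyu Ye. Combining binary search and Newton's method to compute real roots for a class of real functions. *Journal of Complexity*, 10(3):271–280, 1994.
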